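# The exact memory cost of fitting random data robustly against unions of $l_p$-perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

Models robust in several $l_p$-norms at once are harder to obtain than models robust in one. We ask how much larger they have to be. We measure size by description length, and study the task of fitting $n$ randomly labelled points in $\mathbb R^d$ robustly.

For inputs with i.i.d. coordinates having all moments finite, and $n\to\infty$ at most polynomially in $d$, we determine the optimal size per input coordinate for every finite union of $l_p$-balls with radii proportional to $d^{1/p}$. The formula is exact, apart from countably many common scalings of the radii.

For standard Gaussian inputs, fixed $\epsilon_\infty$, $d\le n\le d^{O(1)}$ and $\ln d\ll\epsilon_1\ll d$, the union of the $l_1$- and $l_\infty$-ball costs $(1+o(1))\,n\epsilon_1\epsilon_\infty$ nats. This can exceed the cost of either ball by a factor of order $\sqrt d/\ln d$. The convex hull of the two balls, and with it every intermediate $l_p$-norm, then costs asymptotically nothing more. For bounded coordinates and small $l_1$-radius, both effects are governed by the longest gap in the support.

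## 1 Introduction

A classifier trained against one type of adversarial perturbation usually remains vulnerable to others. Defenses against unions of $l_p$-balls have therefore been developed, both empirical (Tramèr & Boneh, 2019; Maini et al., 2020) and provable (Croce & Hein, 2020; Jiang et al., 2026). They lose accuracy compared with single-norm defenses. Tramèr & Boneh (2019) give one explanation: on some distributions no classifier is robust to both $l_1$- and $l_\infty$-perturbations. This leaves open what the union costs when a robust classifier does exist.

Croce & Hein (2020) showed that a network which is affine and robust on an $l_1$- and an $l_\infty$-ball is robust on their convex hull, and hence in every $l_p$-norm. They later conjectured that this holds approximately for general networks, and that it is the most economical way, in terms of capacity, to be robust in the two extreme norms (Croce & Hein, 2022). We study the two capacity questions which this raises. Does the union need a larger model than its parts? Does the convex hull need a larger model than the union?

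For a single norm, robustness is known to require larger models on suitable tasks (Nakkiran, 2019; Li et al., 2022), and the width needed for robust memorization has been studied by Egosi et al. (2025). Closest to our work is the law of robustness of Bubeck & Sellke (2021). It bounds the Euclidean Lipschitz constant of a model which fits noisy labels in terms of its number of parameters, up to constant and logarithmic factors. In information theory, Ahlswede et al. (1997) and Ingber et al. (2015) study how far a sequence can be compressed if its similarity to an uncompressed query must remain detectable. In our problem both classes are compressed, jointly, and several distances have to be controlled at once.

In this paper we first prove a product law for Gaussian inputs. The union costs $\epsilon_1\epsilon_\infty$ nats per training point, even when each ball alone costs $O(\ln n)$. The optimum is attained by one-hidden-layer ReLU networks which are affine on the convex hull around each training point. In this setting the capacity part of the conjecture is thus true, including the leading constant.

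We then prove our main result, an exact formula for the cost of any finite union of $l_p$-balls and any coordinate distribution with finite moments. The lower bound comes from a single coupling which is optimal for all these norms simultaneously. Finally, we evaluate the formula for bounded coordinates and find three regimes. In one of them the capacity conjecture fails by an unbounded factor.

All results concern robustness on the training set and models with a finite description. They do not say that every model robust on the union is robust on the convex hull.

## 2 Robust fitting and its cost

### 2.1 Size of a family of classifiers

Let $x_1,\dots,x_n\in\mathbb R^d$ be i.i.d., with $n$ even. Half of the labels $y_i$ are $0$ and half are $1$, independently of the inputs, so we may regard them as fixed. A classifier is a Borel map $f:\mathbb R^d\to\{0,1\}$, and a threat set is a compact set $U=-U\subset\mathbb R^d$. We say that $f$ *fits* the data if $f=y_i$ on $x_i+U$ for every $i$.

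**Definition 2.1.** The *cost* $M(U)$ is the least value of $\ln|\mathcal F|$ over finite families $\mathcal F$ of classifiers, chosen before seeing the data, such that with probability at least $1/2$ some $f\in\mathcal F$ fits the data. If there is no such family, $M(U)=\infty$.

An architecture with $W$ parameters of $b$ bits has $\ln|\mathcal F|\le Wb\ln2$. Lower bounds on $M(U)$ therefore hold for every such architecture and every training algorithm.

We write $\mathrm{KL}$ for relative entropy, $\mathrm{TV}$ for total variation distance and $W_r$ for the Wasserstein distance of order $r$.

### 2.2 The union of $l_1$- and $l_\infty$-ball

Let $B_1$ and $B_\infty$ be the balls of radii $\epsilon_1$ and $\epsilon_\infty$, and let $H=\operatorname{conv}(B_1\cup B_\infty)$. The support function of $H$ is $\max\{\epsilon_1\|w\|_\infty,\epsilon_\infty\|w\|_1\}$. Hence $H$ contains the $l_p$-ball of radius $\epsilon_1^{1/p}\epsilon_\infty^{1-1/p}$ for every $p$. The exact radius is computed by Croce & Hein (2020).

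As in Tramèr & Boneh (2019), two points of different classes may be attacked in different norms. If $f=0$ on $x+(B_1\cup B_\infty)$ and $f=1$ on $x'+(B_1\cup B_\infty)$, then $x-x'\notin B_1+B_\infty$. The support function of this sum is
$$\epsilon_1\|w\|_\infty+\epsilon_\infty\|w\|_1\ge2\sqrt{\epsilon_1\epsilon_\infty}\,\|w\|_2,$$
and therefore
$$\|x-x'\|_2\ge2\sqrt{\epsilon_1\epsilon_\infty}.\tag{1}$$

## 3 Cost of the union of $l_1$- and $l_\infty$-ball and of its convex hull

Together with a counting argument like that of Bubeck & Sellke (2021), inequality (1) gives a first bound. It does not need independent coordinates.

**Proposition 3.1.** *Suppose that $\mathbb E\,e^{\lambda(g(x_1)-\mathbb Eg(x_1))}\le e^{\lambda^2\sigma^2/2}$ for all $\lambda\in\mathbb R$ and all $g$ which are $1$-Lipschitz in $l_2$. Then $M(B_1\cup B_\infty)\ge n\epsilon_1\epsilon_\infty/(2\sigma^2)-\ln2$.*

For Gaussian inputs this misses the truth by a factor of two. The sets which are extremal for concentration are opposite half-spaces, whereas two random classes have nearly the same mean.

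**Theorem 3.2.** *Let $x_i\sim\mathcal N(0,I_d)$.*

*(i) For all $n,d,\epsilon_1,\epsilon_\infty$,*
$$M(B_1\cup B_\infty)\ge n\epsilon_1\epsilon_\infty-4d-2.$$

*For all $\epsilon_\infty,\eta>0$ there is $c$ such that the following hold whenever $n\ge c$ and $k=\epsilon_1/\epsilon_\infty$ satisfies $c\ln n\le k\le d/c$.*

*(ii) $M(H)\le(1+\eta)\,n\epsilon_1\epsilon_\infty$. This is achieved by ReLU networks with one hidden layer of $n/2$ units and $O(nk)$ non-zero weights. In the fitting network no unit changes sign on any $x_i+H$.*

*(iii) $M(B_\infty)=O(n\ln n)$ and $M(B_1)=O(n\ln n+n\epsilon_1^2/d)$. These are achieved by networks whose numbers of non-zero weights obey the same bounds, plus $d$ in the second case.*

The linear region of the network in (ii) around $x_i$ contains $x_i+H$. The optimal cost is therefore compatible with the certificate of Croce & Hein (2020).

**Corollary 3.3.** *Let the inputs be standard Gaussian, $\epsilon_\infty$ fixed, $d\le n\le d^{O(1)}$ and $\ln d\ll\epsilon_1\ll d$. Every threat set with $B_1\cup B_\infty\subseteq U\subseteq H$ has*
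$$M(U)=(1+o(1))\,n\epsilon_1\epsilon_\infty,\qquad\text{while}\qquad M(B_1)+M(B_\infty)=o(M(U)).$$

For example, take $\epsilon_\infty=1$ and $\epsilon_1=\sqrt d$. Each ball alone needs $O(n\ln d)$ non-zero weights. Now consider ReLU networks of any depth with $W$ non-zero parameters, taken from a prescribed set of $d^{O(1)}$ numbers. They compute at most $(W+d)^{O(W)}$ functions, so the union needs $W=\Omega(n\sqrt d/\ln d)$.

## 4 Exact cost with respect to all $l_p$-norms

### 4.1 The rate of a threat model

From now on the coordinates of the inputs are i.i.d. with law $P$. We identify $\delta\in\mathbb R^d$ with the random variable given by a uniformly chosen coordinate, so that $\|\delta\|_{L_p}=d^{-1/p}\|\delta\|_p$. The normalized radii $e_p=d^{-1/p}\epsilon_p$ stay fixed as $d$ grows.

A *threat model* is a finite union $U=\bigcup_j\{N_j\le1\}$. Each $N_j$ is a norm on random variables which depends only on the law and does not increase under conditional expectation. At most one of them is $\|\cdot\|_{L_\infty}/e_\infty$, and all the others satisfy $N_j\le L\|\cdot\|_{L_r}$ for some finite $L$ and $r$. This covers all finite unions of $l_p$-balls. It also covers $H$, whose norm is
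$$N_H(Z)=\inf_{Z=Z_1+Z_2}\big(\|Z_1\|_{L_1}/e_1+\|Z_2\|_{L_\infty}/e_\infty\big).$$

The sum of the $j$-th and the $l$-th ball has the norm
$$N_{jl}(Z)=\inf_{Z=Z_1+Z_2}\max\{N_j(Z_1),N_l(Z_2)\}.$$
Conditioning $Z_1$ and $Z_2$ on $Z$ shows that $N_{jl}(Z)$ depends only on the law of $Z$. Note that $N_{jj}=N_j/2$. We put
$$\operatorname{sep}(Z)=\min_{j,l}N_{jl}(Z),$$
omitting the pair in which both norms are the $L_\infty$-norm, since it turns out to have negligible cost. An empty minimum is $+\infty$. The remaining pairs satisfy $N_{jl}\le L\|\cdot\|_{L_r}$, so $\operatorname{sep}$ is $L$-Lipschitz with respect to $W_r$.

For a law $A$ on $\mathbb R$, let $A^{-1}(u)=\inf\{s:A((-\infty,s])\ge u\}$ be its quantile function.

**Definition 4.1.** A *scheme* consists of a finite-valued random variable $Q$ and two random probability measures $A_0,A_1$ on $\mathbb R$. They are independent given $Q$ and satisfy $\mathbb E[A_y\mid Q]=P$. The *rate* and the *displacement* of the scheme are
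$$I=\tfrac12\,\mathbb E\big[\mathrm{KL}(A_0\|P)+\mathrm{KL}(A_1\|P)\big],\qquad\Delta=A_0^{-1}(\xi)-A_1^{-1}(\xi),$$
where $\xi$ is independent and uniform on $(0,1)$. We define
$$R(U)=\inf\{I:\operatorname{sep}(\Delta)>1\},\qquad R^-(U)=\sup_{\lambda<1}R(\lambda U).$$

One can read $A_y$ as what the model knows about one coordinate of one point of class $y$. The variable $Q$ allows different groups of coordinates to be treated differently. Neither $n$ nor $d$ appears in the definition.

**Theorem 4.2.** *Let all moments of $P$ be finite and let $U$ be a threat model. If one of its balls is an $l_\infty$-ball, assume $2e_\infty<\operatorname{diam}\operatorname{supp}P$. Let $d\to\infty$ and $n\to\infty$ with $n\le d^{O(1)}$.*

*(i) We have*
$$R^-(U)\le\liminf\frac{M(U)}{nd}\le\limsup\frac{M(U)}{nd}\le R(U).$$
*In particular, $M(\lambda U)/(nd)\to R(\lambda U)$ for all but countably many $\lambda\in(0,1]$.*

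*(ii) Fix $\gamma\in(0,1/2]$ and $R_0<R^-(U)$, and let $\ln|\mathcal F|\le2\gamma R_0\,nd$. With probability tending to one, no $f\in\mathcal F$ equals $0$ on at least $\gamma n$ of the sets $x_i+U$ and $1$ on at least $\gamma n$ others.*

Without the assumption on $e_\infty$, any two $l_\infty$-balls around the data intersect and nothing fits. Part (ii) does not mention the labels. It therefore also covers labels which depend on the inputs, and any fixed robust accuracy above $1/2$ on balanced classes. The classifiers which attain the upper bound in (i) are not claimed to be efficiently computable.

### 4.2 One coupling for all norms

The upper bound is a coding argument. For the lower bound we have to show that an arbitrary model, which may store arbitrary functions of the whole data set, can do no better than a scheme.

Suppose that $P$ has finite support $\mathcal X\subset\mathbb R$. For $x\in\mathcal X^d$ let $v(x)=(\mathbf 1\{x_t=a\}-P(a))_{t\le d,\,a\in\mathcal X}$. We call a sequence of laws $\mu$ on $\mathcal X^d$ *spread* if $\|\mathbb E_\mu vv^\top\|_{\rm op}=o(d)$.

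**Theorem 4.3.** *Let $\mu_0,\mu_1$ be spread and $\eta>0$. For all large $d$ there are $x\in\operatorname{supp}\mu_0$, $x'\in\operatorname{supp}\mu_1$ and a scheme of rate*
$$I\le\frac{\mathrm{KL}(\mu_0\|P^d)+\mathrm{KL}(\mu_1\|P^d)}{2d}+\eta$$
*such that the empirical law of the pairs $(x_t,x'_t)$ is within $\eta$ in total variation of the law of $(A_0^{-1}(\xi),A_1^{-1}(\xi))$.*

Coupling coordinate by coordinate goes back to Marton (1986). We generate $x$ from the first coordinate to the last and $x'$ from the last to the first, using nearly the same random numbers. At each coordinate the two conditional laws are then independent. The idea of reversing time is due to Courtade et al. (2024), who use it for Brownian motion and quadratic cost.

This construction only controls the *expected* empirical law. That is not enough for unions, because a mixture of laws outside the sum of two balls can lie inside it. The main work is to make the empirical law concentrate. We do this with an energy increment in the style of Frieze & Kannan (1999), a small amount of noise as in Håstad (2001), and a variance inequality for products of forward and backward processes (Lemma B.1).

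## 5 Evaluation of the rate

### 5.1 The Euclidean ball

For a single $l_2$-ball and Gaussian inputs we obtain a law of robustness with its exact constant.

**Proposition 5.1.** *Let $P=\mathcal N(0,1)$, and let $U$ be the $l_2$-ball of radius $e_2\sqrt d$ with $e_2<1/\sqrt2$. For $n,d$ as in Theorem 4.2, $M(U)/(nd)\to-\frac12\ln(1-2e_2^2)$.*

This is half the Gaussian identification rate of Ingber et al. (2015) at squared distance $4e_2^2$.

### 5.2 Bounded coordinates

Let $P$ have compact support of diameter $D$. Let $g$ be the length of the longest gap in the support, with $g=0$ if the support is an interval.

**Theorem 5.2.** *Fix $P$ and $0<e_\infty<D/2$, and let $e_1\to0$. Then $R(B_\infty)=0$, $R(B_1)=\Theta(e_1^2)$, and*

| longest gap | $R(B_1\cup B_\infty)$ | $R(H)$ |
|---|---|---|
| $g<e_\infty$ | $\Theta(e_1)$ | $\Theta(e_1)$ |
| $e_\infty<g<2e_\infty$ | $\Theta(e_1^2)$ | $\Theta(e_1)$ |
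| $g>2e_\infty$ | $\Theta(e_1^2)$ | $\Theta(e_1^2)$ |

*The same orders hold for $R^-$.*

The first row includes $256$ grey levels in $[0,1]$ with $e_\infty=8/255$. There the union is unboundedly more expensive than its parts, and the convex hull adds at most a constant factor. The last row includes binary pixels with $e_\infty=0.3$, where neither step adds more than a constant factor.

The middle row includes pixels in $\{0,\frac12,1\}$ with $e_\infty=0.3$. There every model which is robust on the convex hulls is unboundedly larger than the union requires. This applies in particular to models certified through their linear regions.

## 6 Conclusion

For inputs with i.i.d. coordinates we have determined the description length needed to fit random labels robustly against a finite union of $l_p$-balls. In the Gaussian regime of Corollary 3.3 the $l_1$- and $l_\infty$-radii multiply, and locally affine networks are optimal. For bounded coordinates, gaps in the support decide whether the union and its convex hull are expensive. It remains open whether the formula extends to dependent coordinates, and whether efficiently trainable networks attain it.

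## A Cost of the union of $l_1$- and $l_\infty$-ball and of its convex hull

### A.1 Proof of Proposition 3.1

Put $\rho=\sqrt{\epsilon_1\epsilon_\infty}$. Fix $f$, and let $S_y$ be the set of $x$ such that $f=y$ on $x+(B_1\cup B_\infty)$. These sets are coanalytic, hence measurable, and we may assume that both are non-empty. By (1), the function $g=\operatorname{dist}(\cdot,S_0)$ is at least $2\rho$ on $S_1$. Hence, for $\lambda>0$,
$$\mathbb P(S_0)\,\mathbb P(S_1)\,e^{2\lambda\rho}\le\mathbb E\,e^{\lambda(g(x_2)-g(x_1))}\le e^{\lambda^2\sigma^2}.$$
Taking $\lambda=\rho/\sigma^2$ shows that $f$ fits with probability $(\mathbb P(S_0)\mathbb P(S_1))^{n/2}\le e^{-n\rho^2/(2\sigma^2)}$. A union bound over $\mathcal F$ finishes the proof. $\square$

### A.2 Two standard tools

**Conditioning.** Let $E$ be an event for the data, and let $J_0,J_1$ be disjoint sets of $m$ indices each. Let $\mu_y$ be the average over $i\in J_y$ of the law of $x_i$ given $E$. Relative entropy is convex, and it is superadditive with respect to a product measure. Therefore
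$$m\big(\mathrm{KL}(\mu_0\|P^d)+\mathrm{KL}(\mu_1\|P^d)\big)\le\ln\frac1{\mathbb P(E)}.\tag{2}$$

**Covering.** The next lemma is the usual covering argument of rate-distortion theory.

**Lemma A.1.** *Let the data $\mathbf x$ and a finite-valued variable $\omega$ have joint density $\mathcal L$ with respect to the product of their marginals. Suppose that, with probability at least $5/6$, a property $G(\mathbf x,\omega)$ holds and $\mathcal L\le\Lambda$. Then there is a fixed list of $\lceil4\Lambda\rceil$ values of $\omega$ such that, with probability at least $1/2$, $G(\mathbf x,\omega)$ holds for one of them.*

*Proof.* By Markov's inequality, for a set of $\mathbf x$ of probability at least $2/3$, the event has conditional probability at least $1/2$. For such $\mathbf x$, an independent copy of $\omega$ satisfies $G$ with probability at least $1/(2\Lambda)$. A list of $\lceil4\Lambda\rceil$ independent copies thus succeeds with probability at least $\frac23(1-e^{-2})>\frac12$. Some fixed list does as well. $\square$

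### A.3 Proof of Theorem 3.2

**(i)** Let $\Gamma=\mathcal N(0,I_d)$. Fathi (2018) proved that
$$W_2^2(\mu_0,\mu_1)\le2\,\mathrm{KL}(\mu_0\|\Gamma)+2\,\mathrm{KL}(\mu_1\|\Gamma)$$
whenever $\mu_0$ has mean zero. Suppose instead that the means are $m_0,m_1$. Centering both laws lowers $W_2^2$ by $\|m_0-m_1\|_2^2$ and $\mathrm{KL}(\mu_y\|\Gamma)$ by $\|m_y\|_2^2/2$. Hence, in general,
$$W_2^2(\mu_0,\mu_1)\le2\,\mathrm{KL}(\mu_0\|\Gamma)+2\,\mathrm{KL}(\mu_1\|\Gamma)-2\langle m_0,m_1\rangle.\tag{3}$$

By Markov's inequality, the class averages satisfy $\|\bar x_0\|_2^2+\|\bar x_1\|_2^2\le16d/n$ with probability at least $3/4$. If $\mathcal F$ fits with probability at least $1/2$, then for some $f\in\mathcal F$ the event $E$ that this bound holds and $f$ fits has probability at least $1/(4|\mathcal F|)$.

Define $\mu_0,\mu_1$ as in (2), with $J_y$ the class $y$. Jensen's inequality gives $2|\langle m_0,m_1\rangle|\le16d/n$, and (1) gives $W_2^2(\mu_0,\mu_1)\ge4\epsilon_1\epsilon_\infty$. So (2) and (3) yield
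$$4\epsilon_1\epsilon_\infty\le\frac4n\ln(4|\mathcal F|)+\frac{16d}n,$$
which proves (i).

**(ii)** Let $X\sim\mathcal N(0,1)$. Truncate and normalize $e^{\theta_0x}$, with $\theta_0$ slightly larger than $2\epsilon_\infty$. This gives a bounded function $h\ge0$ of bounded support such that
$$\mathbb Eh(X)=1,\qquad\theta:=\mathbb E[Xh(X)]>2\epsilon_\infty,\qquad\mathbb E[h\ln h]\le2\epsilon_\infty^2(1+\eta/2).$$
Fix $s\in(0,1)$ with $\theta/2\ge2s+(1+s)\epsilon_\infty$. Put $\tau=k/d$, and take $c$ large enough that $\tau h\le1/2$.

For each $i$ of class $1$, draw $w_i\in\{0,1\}^d$ by setting $w_{it}=1$ with probability $\tau h(x_{it})$, independently given the data. With probability at least $1-3n^2e^{-\Omega(k)}$, for all such $i$ and all $j\ne i$,
$$\|w_i\|_1\le(1+s)k,\qquad\langle w_i,x_i\rangle\ge(\theta-s)k,\qquad\langle w_i,x_j\rangle\le sk.\tag{4}$$
The first two bounds follow from Bernstein's inequality, since the summands are bounded and have total variance $O(k)$. The third is a Gaussian tail bound given $w_i$.

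Under (4) we have $|\langle w_i,\delta\rangle|\le(1+s)\epsilon_\infty k$ for $\delta\in H$. Thus $\langle w_i,z\rangle-\theta k/2$ is at least $sk$ on $x_i+H$, and at most $-sk$ on $x_j+H$ for $j\ne i$. So the sign of
$$\sum_{i:\,y_i=1}\max\{0,\langle w_i,z\rangle-\theta k/2\}-sk/2$$
fits the data, and this network has the stated properties.

Let $\omega=(w_i)_i$. Then $\ln\mathcal L$ is a sum of $nd/2$ i.i.d. terms, equal to $\ln h(x_{it})$ if $w_{it}=1$ and to $\ln\frac{1-\tau h(x_{it})}{1-\tau}$ otherwise. Each term has mean $\tau\,\mathbb E[h\ln h]+O(\tau^2)$ and variance $O(\tau)$. By Chebyshev's inequality, for large $c$, with probability at least $5/6$ both (4) and $\ln\mathcal L\le(1+3\eta/4)nk\epsilon_\infty^2$ hold. Apply Lemma A.1 with $G$ equal to (4), and drop from the list any $\omega$ which violates the first bound in (4). This proves (ii).

**(iii)** For $B_\infty$, use (ii) with $k=c\ln n$.

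For $B_1$, let $c_0$ be the constant of (ii) for $\epsilon_\infty=\eta=1$, and put $m=\lceil c_0^2(\ln n+2\epsilon_1^2/d)\rceil$. We have $m\le d$ if $c$ is large. Sum the input over $m$ disjoint blocks of size $b=\lfloor d/m\rfloor$ and divide by $\sqrt b$. The data become standard Gaussian in $\mathbb R^m$. The ball $B_1$ is mapped into the $l_1$-ball of radius $\epsilon_1\sqrt{2m/d}\le m/c_0$. Now use (ii) in dimension $m$, with $\epsilon_\infty=1$ and $k=m/c_0$. $\square$

Corollary 3.3 follows because $M$ is monotone in $U$.

## B Exact cost with respect to all $l_p$-norms

### B.1 A variance inequality

Let $\xi_1,\dots,\xi_d$ be independent and uniform on $(0,1)$. Obtain $\xi'$ from $\xi$ by resampling each coordinate independently with probability $\zeta\in(0,1)$.

**Lemma B.1.** *Let $f_t=f_t(\xi_{<t},\xi_t)$ and $g_t=g_t(\xi'_{\ge t})$ take values in $[-1,1]$. Suppose that for all $w_1,\dots,w_d\in L_2(0,1)$,*
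$$\mathbb E\Big(\sum_t\int_0^1f_t(\xi_{<t},u)\,w_t(u)\,du\Big)^2\le\theta d\sum_t\|w_t\|^2.\tag{5}$$
*Then*
$$\mathbb E\Big(\frac1d\sum_tf_tg_t\Big)^2\le\frac1d+\frac{2\,(d^{-1/2}+\sqrt\theta)}{\sqrt\zeta}.$$

*Proof.* All norms are $L_2$-norms. Taking adjoints in (5) gives, for every $F=F(\xi)$,
$$\sum_s\int_0^1\big(\mathbb E[f_s(\xi_{<s},u)F]\big)^2du\le\theta d\,\|F\|^2.\tag{6}$$

Take an orthonormal basis $\chi_0=1,\chi_1,\dots$ of $L_2(0,1)$, and put $\chi_\alpha=\prod_t\chi_{\alpha_t}(\xi_t)$. Let $|\alpha|$ be the number of non-zero entries of $\alpha$. Let $T_s$ be the noise operator on the coordinates after $s$. It multiplies $\chi_\alpha$ by $(1-\zeta)^j$, where $j$ is the number of non-zero entries of $\alpha$ after position $s$. Let $\mathbb E_{<s}$ denote integration over $\xi_{<s}$.

Fix $t$ and let $s<t$. The product $g_sg_t$ is a function of $\xi'_{\ge s}$ bounded by $1$. Noise in coordinate $s$ is a contraction, and $T_s$ commutes with $\mathbb E_{<s}$ and with multiplication by $f_s$. Hence
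$$|\mathbb E[f_sf_tg_sg_t]|\le\big\|\mathbb E_{<s}[f_s\,T_sf_t]\big\|.\tag{7}$$
Expand $f_t=\sum_\alpha c_\alpha\chi_\alpha$. Split it as $f_t=p_s+q_s$, where $p_s$ collects the terms with $\alpha_s\ne0$.

The contribution of $p_s$ to (7) is at most $\|T_sp_s\|$, and
$$\sum_s\|T_sp_s\|^2\le\sum_\alpha c_\alpha^2\sum_{j\ge0}(1-\zeta)^{2j}\le\frac1\zeta.$$

To treat $q_s$, define $F_\beta=\sum_\gamma c_{\gamma+\beta}\chi_\gamma$. The sum runs over all $\gamma$ whose support lies strictly before the support of $\beta$, and $F_0=f_t$. Every $\alpha$ with $|\alpha|\ge j$ has exactly one such decomposition $\alpha=\gamma+\beta$ with $|\beta|=j$. Therefore $\sum_{|\beta|=j}\|F_\beta\|^2\le1$ for every $j$.

A function of $\xi_{<s}$ is orthogonal to $\chi_\gamma$ unless $\gamma$ is supported before $s$. It follows that
$$\mathbb E_{<s}[f_s\,T_sq_s]=\sum_{\beta\text{ supported after }s}(1-\zeta)^{|\beta|}\,\chi_\beta\cdot\mathbb E[f_s(\xi_{<s},u)F_\beta]\Big|_{u=\xi_s}.$$
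By Parseval's identity and (6), the squared norms of these functions sum over $s$ to at most
$$\theta d\sum_\beta(1-\zeta)^{2|\beta|}\|F_\beta\|^2\le\frac{\theta d}\zeta.$$

By Cauchy–Schwarz, the sum of (7) over $s<t$ is at most $\sqrt d\,(1+\sqrt{\theta d})/\sqrt\zeta$. Summing over $t$, doubling, and adding the $d$ diagonal terms gives the claim. $\square$

### B.2 Proof of Theorem 4.3

We choose $\zeta$ small in terms of $\eta$ and $P$, then $\theta$ small in terms of $\zeta$, and then let $d\to\infty$. Put $p_*=\min_{a\in\mathcal X}P(a)$.

**Step 1: removing global fluctuations.** For a law $A$ on $\mathcal X$ let
$$\varphi(A)=\big(\mathbf 1\{A^{-1}(\cdot)=a\}\big)_{a\in\mathcal X}\in L_2(0,1)^{\mathcal X}.$$
Then $\|\varphi(A)\|=1$ and $\|\varphi(A)-\varphi(A')\|^2\le2|\mathcal X|\,\mathrm{TV}(A,A')$. Let $K_t(x)$ be the conditional law of $x_t$ given $x_{<t}$ under $\mu_0$. Put $\Phi(x)=(\varphi(K_t(x)))_t$, so that $\|\Phi\|^2=d$.

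Call a subset $E$ of $\operatorname{supp}\mu_0$ *irregular* if $\|\operatorname{Cov}(\Phi\mid E)\|_{\rm op}>\theta d$. Start from the trivial partition. As long as the irregular cells have total mass above $\theta$, split each of them according to whether $Z=\langle w,\Phi-\mathbb E[\Phi\mid E]\rangle$ is positive, where $w$ is a top unit eigenvector of that covariance.

Since $|Z|\le2\sqrt d$, we have $\mathbb E[|Z|\mid E]\ge\theta\sqrt d/2$. Each round therefore raises $\mathbb E\|\mathbb E[\Phi\mid\text{cell}]\|^2$ by at least $\theta^3d/4$. This quantity is at most $d$, so the process stops with at most $m_\theta=2^{4/\theta^3}$ cells.

Discard the irregular cells and the cells of mass below $\theta/m_\theta$. This removes mass at most $2\theta$. Moreover,
$$\sum_E\mu_0(E)\,\mathrm{KL}\big(\mu_0(\cdot\mid E)\,\|\,P^d\big)\le\mathrm{KL}(\mu_0\|P^d)+\ln m_\theta,$$
and $\mathrm{KL}(\mu_0\|P^d)\le d\ln(1/p_*)$. So for some remaining cell $E$, the law $\nu_0=\mu_0(\cdot\mid E)$ satisfies
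$$\mathrm{KL}(\nu_0\|P^d)\le\mathrm{KL}(\mu_0\|P^d)+O(\theta d)+o(d).\tag{8}$$

Let $A_{0,t}$ be the conditional law of $x_t$ given $x_{<t}$ under $\nu_0$, and let $\Phi_0=(\varphi(A_{0,t}))_t$. The chain rule gives
$$\sum_t\mathbb E_{\nu_0}\mathrm{KL}(A_{0,t}\|K_t)=\mathrm{KL}(\nu_0\|\mu_0)\le\ln(m_\theta/\theta).$$
By Pinsker's inequality, $\mathbb E_{\nu_0}\|\Phi_0-\Phi\|^2=o(d)$. Consequently, for large $d$,
$$\|\operatorname{Cov}_{\nu_0}(\Phi_0)\|_{\rm op}\le2\theta d.\tag{9}$$
Since $\mu_0$ is spread, we also have
$$\|\mathbb E_{\nu_0}v\|_2^2\le\|\mathbb E_{\mu_0}vv^\top\|_{\rm op}\big/\mu_0(E)=o(d).\tag{10}$$

Do the same for $\mu_1$ with the order of the coordinates reversed. This gives $\nu_1$, and the conditional laws $A_{1,t}$ of $x_t$ given $x_{>t}$.

**Step 2: the coupling.** Take $\xi,\xi'$ as in B.1. Define
$$X_t=A_{0,t}^{-1}(\xi_t)\quad(t=1,\dots,d),\qquad X'_t=A_{1,t}^{-1}(\xi'_t)\quad(t=d,\dots,1).$$
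Then $X\sim\nu_0$ and $X'\sim\nu_1$.

Fix $a,b\in\mathcal X$. Put $f_t=\mathbf 1\{X_t=a\}$ and $g_t=\mathbf 1\{X'_t=b\}$, and let $\bar f_t(\xi_t)=\mathbb E[f_t\mid\xi_t]$ and $\bar g_t(\xi'_t)=\mathbb E[g_t\mid\xi'_t]$. Write
$$f_tg_t=(f_t-\bar f_t)g_t+\bar f_t(g_t-\bar g_t)+\bar f_t\bar g_t.$$
By (9), the functions $f_t-\bar f_t$ satisfy (5) with $2\theta$ in place of $\theta$, so Lemma B.1 applies to the first term. The pair $(\xi,\xi')$ is exchangeable, so the lemma with reversed order applies to the second. The third terms are independent over $t$, and their means are within $\zeta$ of $\int_0^1\bar f_t\bar g_t$. Hence
$$\mathbb E\Big|\frac1d\sum_tf_tg_t-\frac1d\sum_t\int_0^1\bar f_t(u)\bar g_t(u)\,du\Big|\le\zeta+4(\theta/\zeta)^{1/4}+o(1).\tag{11}$$

Let $Q$ be uniform on $\{1,\dots,d\}$. Given $Q=t$, let $A_0,A_1$ be independent copies of $A_{0,t},A_{1,t}$. The second average in (11) is the probability that $A_0^{-1}$ and $A_1^{-1}$ take the values $a$ and $b$ at a common uniform point. Summing (11) over $a,b$ shows that some realization $(x,x')$ of $(X,X')$ has the required empirical law, up to $\eta/2$. By the chain rule, $\mathbb E\,\mathrm{KL}(A_y\|P)=\mathrm{KL}(\nu_y\|P^d)/d$, so (8) gives the required rate with $\eta/2$ in place of $\eta$.

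**Step 3: correcting the means.** The law $P_t=\mathbb E[A_0\mid Q=t]$ is the $t$-th marginal of $\nu_0$, and it need not equal $P$. Put $s_t=\min\{1,\|P_t-P\|_\infty/p_*\}$, so that $(1-s_t)P_t\le P$. Given $Q=t$, with probability $s_t$ replace $A_0$ by $(P-(1-s_t)P_t)/s_t$. Treat $A_1$ in the same way, independently. The result is a scheme.

By (10), a replacement occurs with probability $o(1)$. Every law on $\mathcal X$ has relative entropy at most $\ln(1/p_*)$ with respect to $P$. So the rate and the joint law of the quantiles change by $o(1)$. $\square$

### B.3 Proof of Theorem 4.2: lower bounds

We prove (ii). The lower bound in (i) is the case $\gamma=1/2$.

Here and in B.4 we use the following consequence of Markov's inequality for high moments. An average of $\Theta(d)$ i.i.d. variables with all moments finite deviates from its mean by a fixed amount with probability smaller than any power of $1/d$. We may therefore take union bounds over all pairs of data points.

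Choose $\lambda<1$ with $R(\lambda U)>R_0$, and let $\eta>0$ be small. Choose a non-decreasing map $\pi$ with finitely many values such that $\|X-\pi(X)\|_{L_r}\le\eta$ for $X\sim P$. Let $\hat P$ be the law of $\pi(X)$, and define $v$ with respect to $\hat P$. With probability tending to one,
$$\|x_i-\pi(x_i)\|_{L_r}\le2\eta\quad\text{and}\quad|\langle v(\pi(x_i)),v(\pi(x_j))\rangle|\le d^{2/3}\qquad\text{for all }i\ne j.\tag{12}$$
The second bound follows from Hoeffding's inequality.

Suppose that the event excluded in (ii) has probability bounded below along a subsequence. Put $m=\lceil\gamma n\rceil$. By the pigeonhole principle, there are $f\in\mathcal F$ and disjoint index sets $J_0,J_1$ of size $m$ such that the event
$$E=\{\text{(12) holds, and }f=y\text{ on }x_i+U\text{ for all }i\in J_y,\ y=0,1\}$$
has probability $\Omega(3^{-n}/|\mathcal F|)$. Let $\mu_y$ be the average over $i\in J_y$ of the law of $\pi(x_i)$ given $E$. By (2) and data processing,
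$$\mathrm{KL}(\mu_0\|\hat P^d)+\mathrm{KL}(\mu_1\|\hat P^d)\le2dR_0+O(1).$$
By (12), the Gram matrix of the vectors $v(\pi(x_i))$, $i\in J_y$, has operator norm at most $2d+md^{2/3}$. Hence $\|\mathbb E_{\mu_y}vv^\top\|_{\rm op}\le2d/m+d^{2/3}$, and both laws are spread.

Apply Theorem 4.3 with a sufficiently small error. We obtain $\hat x\in\operatorname{supp}\mu_0$, $\hat x'\in\operatorname{supp}\mu_1$ and a scheme $(Q,\hat A_0,\hat A_1)$ for $\hat P$. Its rate is at most $R_0+\eta$, and its displacement satisfies $W_r(\hat x-\hat x',\hat\Delta)\le\eta$.

Put $A_y=\sum_a\hat A_y(a)\,P(\cdot\mid\pi=a)$. This is a scheme for $P$ with the same rate. Since $\pi$ is monotone, $\pi(A_y^{-1}(\xi))=\hat A_y^{-1}(\xi)$ almost surely. Since $A_y^{-1}(\xi)\sim P$, it follows that $\|\Delta-\hat\Delta\|_{L_r}\le2\eta$.

By the definition of $E$, there are points $x,x'$ within $2\eta$ of $\hat x,\hat x'$ in $L_r$, with $f=0$ on $x+U$ and $f=1$ on $x'+U$. These two sets are disjoint, so $\operatorname{sep}(x-x')\ge1$. Also $W_r(x-x',\Delta)\le7\eta$, and thus $\operatorname{sep}(\Delta)\ge1-7L\eta>\lambda$. This gives $R(\lambda U)\le R_0+\eta$, a contradiction for small $\eta$. $\square$

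### B.4 Proof of Theorem 4.2: upper bound

Take a scheme of finite rate $I$ with $\operatorname{sep}(\Delta)>1$.

**Reduction to finitely many values.** Replace $A_y$ by its conditional expectation given $Q$ and a finite $\sigma$-field, and let these fields increase to $\sigma(A_y)$. This gives schemes whose rates are at most $I$, by convexity. By martingale convergence the quantiles at $\xi$ converge almost surely. They all have law $P$, so they converge in $L_r$. We may therefore assume that $A_0$ and $A_1$ take finitely many values.

**The description.** Assign values $q_t$ to the coordinates, with frequencies tending to the law of $Q$. Generate the data as follows, independently for all $i,t$. Draw a measure $\omega_{it}$ from the law of $A_{y_i}$ given $Q=q_t$, and then draw $x_{it}\sim\omega_{it}$. The data have the correct law, and
$$\ln\mathcal L=\sum_{i,t}\ln\frac{d\omega_{it}}{dP}(x_{it})=(I+o(1))\,nd$$
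in probability.

If $U$ includes an $l_\infty$-ball, choose $s_-,s_+$ with $s_+-s_->2e_\infty$ such that $(-\infty,s_-]$ and $[s_+,\infty)$ both have positive probability. For each point and each of the first $\lceil\sqrt d\rceil$ coordinates, we also record which of the three resulting intervals contains it. This record takes $e^{o(nd)}$ values. With probability tending to one, it shows that any two data points are more than $2e_\infty$ apart in $l_\infty$.

**The classifier.** For $i$ of class $0$ and $j$ of class $1$, partition the coordinates into blocks according to the value $(q,a_0,a_1)$ of $(q_t,\omega_{it},\omega_{jt})$. Let $S_i$ be the set of all $x$ with the following two properties:

- $x$ agrees with the record of point $i$;
- for every $j$ of class $1$, the empirical law of $x$ on each block is within $\eta$ of $a_0$ in $W_r$.

Define $S_j$ in the same way, with $a_1$. The classifier is $1$ on $\bigcup_{y_j=1}(S_j+U)$ and $0$ elsewhere. It depends only on $\omega$ and the record.

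With probability tending to one, all block frequencies are uniformly within $o(1)$ of the law of $(Q,A_0,A_1)$, and $x_i\in S_i$ for every $i$. Indeed, given $\omega$, the entries of a point on a block are i.i.d. with a law bounded by a multiple of $P$. Closeness in $W_r$ then follows from closeness of the $r$-th absolute moment and of finitely many bounded averages.

It remains to show that $S_i+U$ and $S_j+U$ are disjoint for $i,j$ of different classes. Let $x\in S_i$ and $x'\in S_j$. The record separates the two $l_\infty$-balls, so it suffices to prove $\operatorname{sep}(x-x')>1$.

Suppose that $x_s\le x_t$ and $x'_s>x'_t$. Exchanging $x'_s$ and $x'_t$ replaces $x-x'$ by a convex combination of itself and the vector with entries $s,t$ exchanged. This increases no permutation-invariant norm. Hence sorting both $x$ and $x'$ within each block increases none of the norms in the definition of $\operatorname{sep}$.

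On the line, $W_r$ is the $L_r$-distance between quantile functions. After sorting, the law of the difference on the block $(q,a_0,a_1)$ is therefore within $2\eta$ of the law of $a_0^{-1}(\xi)-a_1^{-1}(\xi)$. A mixture of finitely many fixed laws with finite $r$-th moments is $W_r$-continuous in its weights. It follows that
$$\operatorname{sep}(x-x')\ge\operatorname{sep}(\Delta)-2L\eta-o(1)>1$$
for small $\eta$.

So the classifier fits with probability tending to one, and Lemma A.1 gives $M(U)\le(I+o(1))\,nd$. Finally, $\lambda\mapsto R(\lambda U)$ is monotone, so $R^-(\lambda U)=R(\lambda U)$ for all but countably many $\lambda$. $\square$

## C Evaluation of the rate

### C.1 Proof of Proposition 5.1

Let $0<V<1-2e_2^2$, and let $A_y=\mathcal N(Z_y,V)$ with independent $Z_y\sim\mathcal N(0,1-V)$. This scheme has rate $-\frac12\ln V$, and $\mathbb E\Delta^2=2(1-V)>4e_2^2$. Theorem 4.2 gives the upper bound.

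For the lower bound we repeat the proof of Theorem 3.2(i). We add to $E$ the condition that $\|x_i\|_2^2=(1+o(1))d$ for all $i$, which holds with probability tending to one. Dilating $\mu_y$ by a fixed factor $\sqrt s$ then changes $\mathrm{KL}(\mu_y\|\Gamma)$ by $\frac d2(s-1-\ln s)+o(d)$. Applying (3) to the dilated laws gives
$$4se_2^2\,d\le\frac4n\ln|\mathcal F|+2d(s-1-\ln s)+o(d).$$
With $s=1/(1-2e_2^2)$, this reads $\ln|\mathcal F|\ge(\frac12\ln s-o(1))\,nd$. $\square$

### C.2 Proof of Theorem 5.2

By definition, $R(B_\infty)=0$ and $R(B_1)\le R(B_1\cup B_\infty)\le R(H)$. The condition $\operatorname{sep}(\Delta)>1$ takes the following forms:

- for $B_1$: $\mathbb E|\Delta|>2e_1$;
- for the union: $\mathbb E|\Delta|>2e_1$ and $\mathbb E(|\Delta|-e_\infty)_+>e_1$;
- for $H$: $N_H(\Delta)>2$.

**Lower bounds.** Put $T=\mathrm{TV}(A_0,P)+\mathrm{TV}(A_1,P)$. Pinsker's inequality gives $\mathbb ET^2\le2I$. Since
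$$\mathbb E|\Delta|=\mathbb E\,W_1(A_0,A_1)\le D\,\mathbb ET\le D\sqrt{2I},$$
we get $R(B_1)\ge2e_1^2/D^2$.

Now let $g<\ell<D$. Every open interval of length $\ell$ inside the convex hull of the support has positive probability. By compactness and lower semicontinuity, this probability is at least some $m_\ell>0$.

Suppose that $|\Delta|>\ell$, say $s=A_1^{-1}(\xi)$ and $A_0^{-1}(\xi)>s+\ell$. Then
$$A_1((-\infty,s])\ge\xi>A_0((-\infty,s+\ell]),$$
which forces $T\ge P((s,s+\ell])\ge m_\ell$. By Markov's inequality,
$$\mathbb E(|\Delta|-\ell)_+\le D\,\mathbb P(T\ge m_\ell)\le2DI/m_\ell^2.\tag{13}$$

If $g<e_\infty$, taking $\ell=e_\infty$ gives $R(B_1\cup B_\infty)=\Omega(e_1)$.

If $g<2e_\infty$, take $\ell\in(g,2e_\infty)$. Clipping $\Delta$ at $\pm\ell$ shows that
$$N_H(\Delta)\le\ell/e_\infty+\mathbb E(|\Delta|-\ell)_+/e_1,$$
so (13) gives $R(H)=\Omega(e_1)$.

The conditions on $g$ are strict. These bounds therefore survive scaling by a fixed $\lambda<1$ close to $1$, and they hold for $R^-$ too.

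**Upper bounds.** We first note a sufficient condition for $N_H(\Delta)>2$. If $\mathbb P(E)\ge e_1/e_\infty$, then $\mathbb E[|Z|\mathbf 1_E]\le e_\infty\mathbb P(E)N_H(Z)$ for every $Z$. So it suffices that $|\Delta|>2e_\infty$ with probability at least $e_1/e_\infty$.

In the first scheme, $Q=1$ with probability $\beta$. In that case each $A_y$ is $P$ conditioned on one of the three intervals of B.4, chosen with its $P$-probability. Otherwise $A_y=P$. The rate is at most $\beta\ln3$, and $|\Delta|>2e_\infty$ with probability $\Omega(\beta)$. Taking $\beta$ to be a large multiple of $e_1$ gives $R(H)=O(e_1)$.

In the second scheme, fix $s$ with $0<P((-\infty,s])<1$, inside the longest gap if $g>0$. Let $A_0=P$. Obtain $A_1$ by rescaling $P$ on the two sides of $s$ so that mass $\beta$ moves across $s$, in a uniformly random direction. The rate is $O(\beta^2)$. The mean shifts by $\Omega(\beta)$, so $\mathbb E|\Delta|=\Omega(\beta)$. Moreover, $|\Delta|\ge g$ with probability at least $\beta$.

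Take $\beta$ to be a large multiple of $e_1$. This gives $R(B_1)=O(e_1^2)$ in all cases, $R(B_1\cup B_\infty)=O(e_1^2)$ if $g>e_\infty$, and $R(H)=O(e_1^2)$ if $g>2e_\infty$. Together with monotonicity, this proves all entries of the table. $\square$
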